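\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\muF}{\widehat\mu_{\mathrm{FTC}}}
\newcommand{\siF}{\widehat\sigma_{\mathrm{FTC}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf Functional Data with Systematically Missing Parts: A Short Proof of $\sqrt n$-Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the pointwise $\sqrt n$-consistency of the mean and covariance estimators of Liebl and Rameseder for partially observed functional data. A telescoping sum turns both estimators into finite sums of function values, and one second-moment calculation gives the rate. No subdivision of the domain and no moments of derivatives are needed. Read literally, the original theorem is false. It is proved here at every point that is observed with positive probability, under a moment condition and, for the covariance, a cross-moment condition. Counterexamples show that neither condition can be dropped, and the second is shown to be necessary even for consistency.
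\end{abstract}

\section{Introduction}\label{sec:int}

The mean and covariance of a random function are usually estimated by averaging over a sample of curves. If each curve $X_i$ is recorded only up to a random endpoint $d_i$, one can still average over the curves available at each point. Such averages are generally biased, however, when the endpoint depends on the curve.

\citet{DH13} and \citet{K15,K19} study these averages under the Missing-Completely-At-Random (MCAR) assumption, which excludes such dependence. \citet{OHKL25} develop tests of the assumption, and \citet{AHO26} treat outcome-dependent dropout in a Gauss--Markov model. For longitudinal data, \citet{DFH07} handle dropout by modeling increments. \citet{LR19}, abbreviated LR below, let the endpoint depend on the vertical level of the curve. They average derivatives, which do not involve the level, and integrate back by the Fundamental Theorem of Calculus (FTC). Their Theorem~2.1 asserts that the resulting estimators are pointwise $\sqrt n$-consistent. (We refer throughout to the arXiv version.)

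The only proof we know of is that of LR. It treats the mean on two regions and the covariance on three, expands the covariance function in its partial derivatives, and combines the law of large numbers for derivatives with the continuous mapping theorem. It does not derive the rate, and it needs a further argument to pass from pointwise convergence of the integrands to convergence of the integrals.

We evaluate the integrals exactly instead. Their random denominators can be written as a linear combination of the observation indicators, after which every term integrates to the value of a curve at an endpoint. This gives one error formula for both estimators on the whole domain, and the rate follows by counting the nonzero terms in a second moment. The count and the pairwise form of the sample covariance are standard devices for $U$-statistics \citep{H48}. Our treatment of the denominators is a discrete form of the integration by parts used for censored data, for instance by \citet{BC74}; see also the $U$-statistic approximations of \citet{S95}.

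The statement in LR needs a correction. Under its literal hypotheses the covariance estimator can converge to the wrong limit, even for bounded straight lines, and its moment assumption is too weak for pointwise conclusions. We therefore prove its conclusion under two explicit conditions and show that neither can be omitted. Both hold if the curves have uniformly bounded fourth moments and the level and endpoint are jointly independent of the rest of the curve.

Section~\ref{sec:met} gives the setup, the estimators, and the theorem. Section~\ref{sec:nec} shows why the conditions are needed. The proof of the theorem is in Appendix~\ref{app:thm} and does not use Section~\ref{sec:nec}.

\section{Methodology}\label{sec:met}

\subsection{General Setup}\label{ssec:set}

Let $(X_i,d_i)$, $i\ge1$, be independent copies of $(X,d)$. The random function $X$ on $[0,1]$ satisfies $\E\|X\|_2^4<\infty$ and has mean $\mu(t)$ and covariance $\sigma(s,t)$ at all points. Its paths are differentiable and, as the estimators presuppose, obey the FTC. The endpoint $d$ has an arbitrary distribution on $[\dmin,1]$, where $0<\dmin<1$. For $i\le n$ we observe $X_i$ on $[0,d_i]$. Write $\wedge$ and $\vee$ for minimum and maximum, and put
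\[
O_i(t)=\one\{t\le d_i\},\quad N(t)=\sum_{i=1}^nO_i(t),\quad p(t)=\P(d\ge t),\quad T=\{t\in[0,1]:p(t)>0\}.
\]
LR state that $p$ is positive everywhere, which means $T=[0,1]$. They also give $d$ a positive density, which means $T=[0,1)$; in that case their estimators are almost surely undefined at $1$. Working on $T$ covers both readings.

Decompose
\[
X=\mu+\xi+Y,\qquad \xi=\int_0^1\big(X(z)-\mu(z)\big)\,dz .
\]
The level $\xi$ and the shape $Y$ are the centered versions of the components $X^S$ and $X^{S^\perp}$ of LR, and $\E\xi^4<\infty$. Of their Violation (V) of the MCAR assumption we use only the following part.
\begin{itemize}
\item[(V)] $Y$ is independent of $d$.
\end{itemize}
The two further conditions are as follows, with $q\in\{2,4\}$.
\begin{itemize}
\item[(M$_q$)] $\E|X(t\wedge d)|^q<\infty$ for all $t\in T$.
\item[(C)] $B(t):=\E[\xi_1Y_1(t\wedge d_1)]-\E[\xi_1Y_1(t\wedge d_2)]=0$ for all $t\in T$.
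\end{itemize}
Here and below, the subscripts of $\xi$ and $Y$ number the curves.

Condition (M$_q$) concerns the last value observed up to time $t$. Under (V) it follows from $\sup_t\E|X(t)|^q<\infty$. If $d$ has a bounded density $f_d$, then (M$_2$) is automatic, because
\[
\E\big(X(t\wedge d)-\xi\big)^2\le \E\big(X(t)-\xi\big)^2+\|f_d\|_\infty\,\E\|X-\xi\|_2^2 .
\]
Condition (C) says that stopping a curve at its own endpoint, rather than at an independent one, does not change the covariance of level and shape. It holds under MCAR. It also holds if the pair $(\xi,d)$ is independent of $Y$, since both expectations are then zero.

\subsection{FTC-Estimators}

For orders of differentiation $\ell,\ell'\in\{0,1\}$, the averages over the available curves are
\begin{align*}
\widehat\mu^{(\ell)}(z)&=\frac1{N(z)}\sum_{i=1}^nO_i(z)X_i^{(\ell)}(z),\\
\widehat\sigma^{(\ell,\ell')}(u,v)&=\frac1{N(u\vee v)}\sum_{i=1}^nO_i(u\vee v)
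\big[X_i^{(\ell)}(u)-\widehat\mu^{(\ell)}(u)\big]\big[X_i^{(\ell')}(v)-\widehat\mu^{(\ell')}(v)\big].
\end{align*}
With $s_0=s\wedge\dmin$ and $t_0=t\wedge\dmin$, the cases in Definitions 2.1 and 2.2 of LR combine into one formula each.

\begin{definition}[FTC-estimators]
The estimators of $\mu(t)$ and $\sigma(s,t)$ are
\begin{align}
\muF(t)&=\widehat\mu^{(0)}(t_0)+\int_{t_0}^t\widehat\mu^{(1)}(z)\,dz,\label{eq:mu}\\
\siF(s,t)&=\widehat\sigma^{(0,0)}(s_0,t_0)+\int_{s_0}^s\widehat\sigma^{(1,0)}(u,t_0)\,du
+\int_{t_0}^t\widehat\sigma^{(0,1)}(s_0,v)\,dv\nonumber\\
&\quad+\int_{t_0}^t\int_{s_0}^s\widehat\sigma^{(1,1)}(u,v)\,du\,dv.\label{eq:sigma}
\end{align}
\end{definition}

The estimators are defined as soon as $N(s\vee t)\ge1$. For $s,t\in T$, the probability of this event tends to one.

\begin{theorem}\label{thm}
Assume the setup of Section~\ref{ssec:set} and {\rm(V)}, and let $s,t\in T$.
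\begin{itemize}
\item[\rm(a)] Under {\rm(M$_2$)}, $\ \muF(t)-\mu(t)=O_P(n^{-1/2})$.
\item[\rm(b)] Under {\rm(M$_4$)} and {\rm(C)}, $\ \siF(s,t)-\sigma(s,t)=O_P(n^{-1/2})$.
\end{itemize}
\end{theorem}

\section{The Need for Conditions (M$_q$) and (C)}\label{sec:nec}

Given the moment condition, (C) excludes no model in which the conclusion of LR is true.

\begin{proposition}\label{prop}
Assume the setup of Section~\ref{ssec:set}, {\rm(V)}, and {\rm(M$_4$)}. If $\siF(0,t)\to\sigma(0,t)$ in probability for all $t\in T$, then {\rm(C)} holds.
\end{proposition}

The following examples show that none of the conditions can be dropped. In each, the paths are smooth, $\|X\|_2$ is bounded, and $\mu$ and $\sigma$ exist everywhere. The endpoint $d$ has a positive density on $[\frac12,1]$ and is independent of $Y$ but not of $X$. By $\eta$ we denote a fair random sign, independent of the other ingredients.

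\medskip
\noindent\textbf{Without (C):} Let $d$ be uniform and
\[
X(z)=(2+\eta)d+\eta\,(z-\tfrac12).
\]
The curves are bounded, and $d$ is even a function of the level $\int_0^1X=(2+\eta)d$ alone. For $\frac12<v<1$, the law of large numbers gives
\[
\widehat\sigma^{(0,1)}(\tfrac12,v)\to\operatorname{Cov}\big((2+\eta)d,\eta\mid d\ge v\big)=\E[d\mid d\ge v]=\tfrac{1+v}2,
\]
whereas $\partial_v\sigma(\frac12,v)=\E d=\frac34$. By bounded convergence,
\[
\siF(\tfrac12,t)-\sigma(\tfrac12,t)\to\tfrac14\big(t-\tfrac12\big)^2\neq0
\]
in probability for $\frac12<t<1$.

\medskip
\noindent\textbf{Without (M$_4$):} Let $d$ be uniform, and let $A$ be independent of $d$ with $\P(A>x)=x^{-3}$ for $x\ge1$. Take a smooth $\varphi$ supported in $(-\frac14,\frac14)$ with $\varphi(0)=1$, and put $X(z)=d+A\varphi(A^2(z-\frac14))$. Then (M$_2$) holds, and so does (C), because $Y$ is constant on $[\frac12,1]$. But $\siF(\frac14,\frac14)$ is the ordinary sample variance of $d+A$, and $\P((d+A)^2>x)\sim x^{-3/2}$. Centered i.i.d.\ sums with this tail, divided by $n^{2/3}$, converge to a nondegenerate stable law \citep[Sec.~XVII.5]{F71}. The error is therefore of exact order $n^{-1/3}$.

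\medskip
\noindent\textbf{Without (M$_2$):} For $j\ge1$ take disjoint intervals $I_j\subset(\frac12,\frac34)$ of length $16^{-j}$ and smooth functions $0\le\varphi_j\le1$, supported in $I_j$ and equal to $1$ on a subinterval $I_j'$. Choose the density of $d$ so that $\P(d\in I_j')\ge2^{-j-1}$. Let $J$ be independent of $d$ with $\P(J=j)=2^{-j}$, and put $X=d+\eta\,4^J\varphi_J$.

For $n=4^j$, with probability at least $1-e^{-1/2}$ some curve has $J_i=j$ and $d_i\in I_j'$. For the first such $i$, the coefficient of $\eta_i$ in $\muF(\frac34)$ is
\[
n\int_{1/2}^{d_i}\frac{\varphi_j'(z)}{N(z)}\,dz\ \ge\ n\Big[\frac1{N(d_i)}-\Big(\frac1{N(d_i)}-\frac1n\Big)\Big]=1,
\]
by integration by parts, since $1/N$ increases from $1/n$. One of the two equally likely values of $\eta_i$ thus gives an absolute error of at least $1$, and $\muF(\frac34)$ is inconsistent.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

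By symmetry let $s\le t$. Put $m=N(t)$ and
\[
\tau_{ijk}=t\wedge d_i\wedge d_j\wedge d_k,\qquad D_{ij}=X_i-X_j .
\]
We prove (a) and (b) together, setting $G_{ijk}=g_{ij}(\tau_{ijk})$ with
\[
g_{ij}(z)=\begin{cases}
X_i(z)-\mu(z)&\text{for (a)},\\
\frac12D_{ij}(s\wedge z)D_{ij}(z)-\sigma(s\wedge z,z)&\text{for (b)}.
\end{cases}
\]
All summation indices run from $1$ to $n$.

\medskip
\noindent\textbf{I: An exact formula for the error.}
Suppose $m\ge1$. Rank the endpoints in decreasing order, breaking ties by index. If $d_k$ has rank $r$, let $w_k=m^{-3}$ for $r\le m$ and $w_k=r^{-2}-(r-1)^{-2}$ for $r>m$. Then $|w_k|\le2m^{-3}$. For $z\le t$, the sum $\sum_kw_kO_k(z)$ telescopes to $N(z)^{-2}$, so
\begin{equation}\label{eq:key}
\frac{O_i(z)O_j(z)}{N(z)^2}=\sum_kw_k\one\{z\le\tau_{ijk}\},\qquad 0\le z\le t.
\end{equation}

In $\widehat\sigma^{(\ell,\ell')}(u,v)$, the bracket with the larger argument sums to zero over the available curves, so the centering of the other bracket is immaterial. The estimator is therefore an ordinary sample covariance, that is, half the average product of pairwise differences. Hence \eqref{eq:key} gives, for $z,u,v\le t$,
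\begin{align*}
\widehat\mu^{(\ell)}(z)&=\sum_{i,j,k}w_k\,X_i^{(\ell)}(z)\one\{z\le\tau_{ijk}\},\\
\widehat\sigma^{(\ell,\ell')}(u,v)&=\frac12\sum_{i,j,k}w_k\,D_{ij}^{(\ell)}(u)\one\{u\le\tau_{ijk}\}\;D_{ij}^{(\ell')}(v)\one\{v\le\tau_{ijk}\}.
\end{align*}
Insert these in \eqref{eq:mu} and \eqref{eq:sigma}. The variables separate, and in each of them we use the FTC in the form $f(s_0)+\int_{s_0}^sf'(u)\one\{u\le\tau\}\,du=f(s\wedge\tau)$, valid for $\tau\ge s_0$. This gives
\[
\muF(t)=\sum_{i,j,k}w_kX_i(\tau_{ijk}),\qquad
\siF(s,t)=\frac12\sum_{i,j,k}w_kD_{ij}(s\wedge\tau_{ijk})D_{ij}(\tau_{ijk}).
\]
Summing \eqref{eq:key} over $i,j$ shows that the signed measure $\sum_{i,j,k}w_k\delta_{\tau_{ijk}}$ on $[0,t]$ gives mass one to every interval $[z,t]$. It therefore equals $\delta_t$, so $\sum_{i,j,k}w_kf(\tau_{ijk})=f(t)$ for every function $f$. Taking $f(z)=\mu(z)$ or $f(z)=\sigma(s\wedge z,z)$ and subtracting, we find that the estimation error is, in both cases,
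\begin{equation}\label{eq:err}
R_n=\sum_kw_kS_k,\qquad S_k=\sum_{i,j}G_{ijk}.
\end{equation}

\medskip
\noindent\textbf{II: Moments of the summands.}
By (V), the law of $X_i(t\wedge d_k)-\xi_i$ does not depend on $k$. So (M$_q$) and $\E\xi^4<\infty$ give $X_i(t\wedge d_k)\in L^q$ for all $i,k$, and likewise with any smaller number in place of $t$. Conditioning on $d_k$ with $k\ne i$, Jensen's inequality gives $\mu(t\wedge d_k)\in L^q$ and, in case (b), $\sigma(s\wedge d_k,t\wedge d_k)\in L^2$. A minimum of endpoints equals one of them, so all expectations below exist. Since there are only finitely many patterns of equal indices, $\E G_{ijk}^2\le K$ for a constant $K$ independent of $i,j,k,n$.

We claim that
\begin{equation}\label{eq:cen}
\E[G_{ijk}\mid d_k]=0\quad\text{for distinct }i,j,k.
\end{equation}
It suffices to show $\E g_{12}(\rho)=0$ for $\rho=z\wedge d_1\wedge d_2$ with fixed $z\le t$. By (V), the shapes are independent of all the endpoints. In case (a) this gives $\E g_{12}(\rho)=\E\xi_1+\E Y_1(\rho)=0$.

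In case (b), let $\rho'=z\wedge d_3\wedge d_4$. It has the law of $\rho$ and is independent of $D_{12}$, so
\[
\E g_{12}(\rho)=\tfrac12\E\big[D_{12}(s\wedge\rho)D_{12}(\rho)\big]-\tfrac12\E\big[D_{12}(s\wedge\rho')D_{12}(\rho')\big].
\]
Expand $D_{12}=\xi_1-\xi_2+Y_1-Y_2$. Products of two levels or of two shapes contribute equally to the two terms. Products $\xi_aY_b$ with $a\ne b$ have mean zero, because $Y_b$ is centered and independent of $(\xi_a,d_1,\dots,d_4)$. Only the products $\xi_aY_a$ remain, and the two values of $a$ contribute equally. Taking $a=1$ and conditioning on $d_2$ in the first term and on $d_4$ in the second, we obtain
\begin{equation}\label{eq:bias}
\E g_{12}(\rho)=\E\big[B(s\wedge z\wedge d)+B(z\wedge d)\big].
\end{equation}
This is zero by (C).

\medskip
\noindent\textbf{III: Counting.}
Consider $\E S_k^2=\sum_{i,j,i',j'}\E[G_{ijk}G_{i'j'k}]$. If $i,j,i',j',k$ are distinct, the two factors are independent given $d_k$, and the term vanishes by \eqref{eq:cen}. At most $\binom52n^3$ terms remain, each at most $K$. Hence $\E|S_k|\le(10Kn^3)^{1/2}$, and Markov's inequality gives $\sum_k|S_k|=O_P(n^{5/2})$. Since $m/n\to p(t)>0$ in probability, \eqref{eq:err} yields
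\[
|R_n|\le\frac2{m^3}\sum_k|S_k|=O_P(n^{-1/2}).\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop}}

Take $s=0$ in case (b) above and put $H(z)=\E B(z\wedge d)$. Formula \eqref{eq:bias} was derived without (C), and $B(0)=0$. Thus $\E[G_{ijk}\mid d_k]=H(t\wedge d_k)$ for distinct indices. Part III, applied to $G_{ijk}-H(t\wedge d_k)$, gives
\[
R_n=n^2\sum_kw_kH(t\wedge d_k)+O_P(n^{-1/2}).
\]
The indices with $d_k\ge t$ contribute $(n/m)^2H(t)$. The others contribute at most $2n^2m^{-3}\sum_k|H(d_k)|\one\{d_k<t\}$ in absolute value. As $R_n\to0$ in probability, the law of large numbers implies
\begin{equation}\label{eq:gron}
p(t)|H(t)|\le2\,\E\big[|H(d)|\one\{d<t\}\big],\qquad t\in T.
\end{equation}
We now use the usual Gronwall iteration. For $b\in T$ the variable $H(b\wedge d)$ is integrable, so \eqref{eq:gron} bounds $|H|$ by a constant $c$ on $[0,b]$. Iterating \eqref{eq:gron} $r$ times gives
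\[
|H(b)|\le c\,\Big(\frac2{p(b)}\Big)^r\,\P(d_r<\dots<d_1)\le\frac c{r!}\Big(\frac2{p(b)}\Big)^r\to0 .
\]
Therefore $0=H(t)=p(t)B(t)+\E[B(d)\one\{d<t\}]$ for all $t\in T$. So $B$ also satisfies \eqref{eq:gron}, and the same iteration gives $B=0$ on $T$.\hfill$\square$

\end{document}
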